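# On Learning Polynomially Explainable DNF Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kushilevitz and Roth proved that every polynomially explainable class of DNF formulae is learnable in the expected mistake-bound model, and in the mistake-bound model when the explanations never fail. We give a simpler proof of this theorem. The hypothesis is assigned a score that starts at zero, is polynomially bounded, and gains at least one unit in expectation with each mistake. Both parts of the theorem follow from this one inequality, with the original bounds and with polynomial time per trial on every run. The inequality also gives a direct proof of their result on malicious noise, with an asymptotically larger error rate.

**Keywords:** Computational Learning, DNF, Mistake Bounds

## 1. Introduction

The learnability of formulae in disjunctive normal form (DNF) has been studied since the PAC model was introduced (Valiant, 1984). Polynomial-size DNF formulae can be learned in time $2^{\tilde O(n^{1/3})}$ (Klivans & Servedio, 2004), and a polynomial-time algorithm would contradict an assumption on the hardness of refuting random formulae (Daniely & Shalev-Shwartz, 2016). Efficient algorithms have therefore been sought for subclasses.

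One sufficient condition for efficient learning is *polynomial explainability* (Kushilevitz & Roth, 1996). The pool of allowed terms may be exponentially large, provided that each positive example can be turned into a short list of monomials with a fair chance of containing a term of the target. The main theorem of Kushilevitz and Roth (their Theorem 1) states that such a class can be learned with polynomially many mistakes. They apply it to visual concepts, and a similar sparsity assumption was later used for object recognition (Roth, Yang, & Ahuja, 2002).

Their learner is adapted from the infinite attribute model (Blum, 1992). It adds a list of monomials after a mistake on a positive example, and removes monomials after a mistake on a negative one. The analysis is a chain of estimates about the entire run. It bounds the waiting time until the terms are found, then the number of insertions, and then the number of removals. This is the simplest earlier proof we know. When the lists never fail, one can also appeal to the Perceptron convergence theorem (Novikoff, 1962) or to Winnow (Littlestone, 1988; Blum, Hellerstein, & Littlestone, 1995), but that moves the work into the analysis of those algorithms.

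We replace the chain of estimates by one inequality about a single trial. The original proof is already short, so the saving is in the number of steps and the probabilistic reasoning more than in length. The learner remains essentially that of Blum and of Kushilevitz and Roth. Measuring progress by a potential function is a standard method in on-line learning (see, e.g., Auer & Warmuth, 1998). Our contribution is a potential under which the two kinds of mistake make the same guaranteed progress.

The inequality also shows how much damage a corrupted example can do. As a result, tolerance of malicious noise no longer requires a second algorithm.

Section 2 fixes the learning models and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats noise. Section 5 compares the two proofs.

## 2. Preliminaries

An *example* is a point $x\in\{0,1\}^n$, and a *monomial* is a conjunction of literals. The learner faces an unknown *target* $f$ from a known class $\mathcal C$ of boolean functions. An example is *positive* if $f(x)=1$ and *negative* otherwise.

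On-line learning proceeds in *trials*. In each trial the learner receives an example $x$, predicts its label, and is shown $f(x)$. The class is *mistake-bound learnable* if some learner, using polynomial time per trial, makes at most polynomially many (in $n$) wrong predictions for every target and every sequence of examples. It is *expected mistake-bound learnable* if the bound holds in expectation over the learner's coins. We allow each example to depend on everything that happened in earlier trials.

In the PAC model, examples are drawn independently from an unknown distribution $D$. Given $\varepsilon,\delta\in(0,1)$, the learner must run in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$, its output $h$ must satisfy $\mathit{error}(h)=\Pr_{x\sim D}[h(x)\ne f(x)]\le\varepsilon$.

## 3. The DNF Problem

The idea of the proof is to reward the learner for each term of the target that it holds, and to charge it one unit for every monomial that it holds. Removing a false monomial then gains one unit. We set the reward just high enough that adding a list of explanations also gains one unit on average.

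We first recall the notion introduced by Kushilevitz and Roth. Throughout, $p,q,g\ge1$ are polynomials in $n$.

**Definition.** For a collection $\mathcal M$ of monomials, let $\mathcal C_{\mathcal M}$ consist of the functions $\bigvee_{m\in F}m$ with $F\subseteq\mathcal M$ and $|F|\le p$. This class is *polynomially explainable* if there is a polynomial-time, possibly randomized, algorithm $\mathcal A$ with the following property. For every such $F$ and every positive example $x$ of $\bigvee_{m\in F}m$, the output $\mathcal A(x)$ is a set of at most $q$ monomials that meets $F$ with probability at least $1/g$.

The algorithm $\mathcal A$ sees only $x$, and its output need not lie in $\mathcal M$. Taking $F=\{m\}$ in the definition gives¹

$$\Pr[m\in\mathcal A(x)]\ \ge\ 1/g\qquad\text{whenever } m\in\mathcal M \text{ and } x \text{ satisfies } m. \tag{1}$$

**THEOREM 1 (Kushilevitz & Roth, 1996)** *A polynomially explainable class $\mathcal C_{\mathcal M}$ is expected mistake-bound learnable, with at most $((q+1)g-1)\,p$ mistakes in expectation. If $\mathcal A$ never fails ($g\equiv1$), the class is mistake-bound learnable, with at most $pq$ mistakes.*

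**Proof:** The learner keeps a set $H$ of monomials, initially empty, and predicts 1 exactly when the example $x$ satisfies a member of $H$. After a wrong prediction of 1, it removes one such member. After a wrong prediction of 0, it adds $\mathcal A(x)$ to $H$.

Write the target as $\bigvee_{m\in F}m$, with $F\subseteq\mathcal M$ and $|F|\le p$. Put $c=(q+1)g$ and define the *score*

$$s(H)=c\,|H\cap F|-|H|.$$

The score starts at 0 and cannot exceed $(c-1)p$. Given any past and any current example $x$, a mistake raises it by at least 1 in expectation:

- If $x$ is negative, the removed monomial is satisfied by $x$ and so is not in $F$. The gain is 1.
- If $x$ is positive, it satisfies some $m\in F$, and $m\notin H$ because the prediction was 0. At most $q$ monomials are added, and by (1) they include $m$ with probability at least $1/g$. The expected gain is at least $c/g-q=1$.

Correct predictions leave the score unchanged. Summing over any number of trials, we get

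$$\mathrm E[\text{number of mistakes}]\ \le\ \mathrm E[s(H)]\ \le\ (c-1)p.$$

If $\mathcal A$ never fails, each gain is certain, so every run has at most $(c-1)p=pq$ mistakes.

A trial takes time polynomial in $n$ and $|H|$. To keep $|H|$ polynomial on every run, let the learner empty $H$ whenever $|H|>cp$. Such an $H$ has negative score, so emptying it only raises the score, and the bounds still hold. ■

*Example:* Suppose that we can list, in polynomial time, $t$ sets of variables such that the variable set of each monomial in $\mathcal M$ is among them. An example satisfies exactly one monomial on each listed set. Returning these monomials gives $q=t$ and $g\equiv1$, and hence at most $pt$ mistakes. This is the case that Kushilevitz and Roth use for pictures, where the variables are pixels and the sets are shapes. Complementing all labels and predictions gives their corresponding result for CNF formulae. □

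## 4. Noisy Data

In PAC learning with *malicious error* of rate $\beta$ (Valiant, 1985; Kearns & Li, 1993), each example is, independently with probability $\beta$, replaced by a labeled example of an adversary's choice. Kushilevitz and Roth (their Theorem 8) tolerate a rate of order

$$\frac{\varepsilon}{n\,p^2qg\,\ln(1/\varepsilon)\ln(p/\delta)},$$

expressed here in the parameters of $\mathcal A$. They amplify $\mathcal A$, design a statistical query algorithm, and apply results of (Decatur, 1993) and (Aslam & Decatur, 1993).

The score gives a direct route, because one corrupted example can lower it by at most $c$. Mistake bounds linear in the number of corruptions are known in related settings (e.g., Auer & Warmuth, 1998; Sabato, 2022). To pass to the PAC model we use two standard devices: choosing a random intermediate hypothesis (Helmbold & Warmuth, 1995), and repeating and testing (Haussler et al., 1991).

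We also use Hoeffding's inequality (Hoeffding, 1963): the mean of $N$ independent $\{0,1\}$-valued variables differs from its expectation by more than $\gamma$ with probability at most $2\exp(-2\gamma^2N)$.

**THEOREM 2** *A polynomially explainable class $\mathcal C_{\mathcal M}$ is PAC-learnable with malicious error of any rate $\beta\le\varepsilon/(20(q+1)g)$.*

**Proof:** Let $c=(q+1)g$. Run the learner of Theorem 1 for $T=\lceil20cp/\varepsilon\rceil$ trials, trusting all labels. Since $\mathcal A$ may now receive negative examples, cut it off at its time bound and keep at most $q$ of its monomials. Let $h_t$ be the disjunction of $H$ at the start of trial $t$.

On an uncorrupted trial the learner errs with probability $\mathit{error}(h_t)$, and a mistake gains at least 1 in expectation. On a corrupted trial it removes at most one monomial or adds at most $q$, so the score falls by at most $c$. Emptying $H$ still only raises the score. Therefore

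$$\sum_{t=1}^T\Big((1-\beta)\,\mathrm E[\mathit{error}(h_t)]-\beta c\Big)\ \le\ cp.$$

After the run, choose $t$ uniformly from $\{1,\dots,T\}$. The expected error of $h_t$ is at most

$$\frac{cp/T+\beta c}{1-\beta}\ \le\ \frac{\varepsilon/10}{1-\beta}\ \le\ \frac{\varepsilon}{8}.$$

By Markov's inequality, $\mathit{error}(h_t)\le\varepsilon/4$ with probability at least $1/2$.

Produce $k=\lceil\log_2(2/\delta)\rceil$ candidates in this way. The bound applies to each run conditioned on the earlier ones. Hence, with probability at least $1-\delta/2$, some candidate has error at most $\varepsilon/4$.

Now draw $N=\lceil32\varepsilon^{-2}\ln(4(k+1)/\delta)\rceil$ further examples, and output the candidate that disagrees with the fewest labels. View this sample as a clean one in which some examples were replaced. By Hoeffding's inequality with $\gamma=\varepsilon/8$ and a union bound, both of the following hold with probability at least $1-\delta/2$:

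- Each candidate's disagreement rate on the clean sample is within $\varepsilon/8$ of its error.
- The fraction of replaced examples is at most $\beta+\varepsilon/8\le\varepsilon/4$.

In that event every observed disagreement rate is within $3\varepsilon/8$ of the true error. Thus, with probability at least $1-\delta$, the output has error at most $\varepsilon/4+2\cdot3\varepsilon/8=\varepsilon$. All steps take polynomial time. ■

## 5. Discussion

Both proofs of Theorem 1 rest on two facts: a monomial satisfied by a negative example is not a term of the target, and a misclassified positive example satisfies a missing term. They differ in what is needed after these facts.

The original proof continues with four statements about the entire run:

1. A term of the target, once found, is kept forever.
2. The expected number of mistakes on positive examples is at most $pg$.
3. The expected number of inserted monomials is at most $pqg$.
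4. The mistakes on negative examples are no more numerous than the insertions.

The second statement bounds a sum of waiting times, in a process whose success probabilities depend on the past. Its full justification needs a comparison with geometric variables or a stopping-time argument. The proof in Section 3 uses none of the four statements. It averages over one call to $\mathcal A$ and applies linearity of expectation. The bound $pq$ for $g\equiv1$ comes from the same formula, with no separate count.

Dispensing with the first statement is what makes the two extensions easy. The original analysis bounds the size of the hypothesis only in expectation when $\mathcal A$ is randomized. Capping that size may discard true terms, and so may a wrong label. Either event invalidates the first statement, on which the others depend, whereas in the score each is just one more change to be added up.

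## Notes

1. Kushilevitz and Roth also specialize to a one-term target, in the proof of their Lemma 1 on classification noise. Here the device ensures that the term found is new to the hypothesis, a point left implicit in their proof of Theorem 1.
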